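\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\title{The Price of Bellman Equations in\\ Regularized Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularizing a Markov decision process (MDP) with the conditional entropy lets one compute the updates of Mirror Descent and Dual Averaging by solving Bellman equations. We determine what this property costs in regret when the rewards change over time. Our main result characterizes, for every communicating MDP, the smallest regret attainable by any convex regularizer whose dual is a system of Bellman equations. Among MDPs with at most $2m$ states, the worst-case regret after $T$ rounds has exponent exactly $m/(m+1)$. In particular, every such regularizer suffers regret $\Omega(T^{2/3})$ in a three-state MDP and linear regret in an MDP with $O(\log T)$ states, even if it is designed for the MDP and the horizon. The relative entropy has regret $O(\sqrt{T\log m})$ in the same MDPs. A state-wise logarithmic barrier attains the best exponent of the class in every MDP. The conditional entropy itself has regret $O(\sqrt T)$ in unichain MDPs and $\Theta(T/\log T)$ in all other communicating MDPs.
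\end{abstract}

\section{Introduction}\label{sec:intro}
Planning in a Markov decision process can be posed in two ways: as a system of Bellman equations, or as a linear program over stationary state-action distributions \citep{Put94}. The first form gives value iteration and policy iteration. The second gives access to online convex optimization, whose regret guarantees hold even if the reward changes between iterations. Such guarantees are needed in online MDPs \citep{EKM09}, and they are a standard tool for constrained and convex MDPs, where another algorithm generates the rewards \citep{ZODS21}.

\citet{NJG17} showed that the two forms survive regularization together. If the linear program is regularized by the \emph{conditional entropy}, then its dual is again a system of Bellman equations. They used this to interpret several reinforcement learning algorithms as approximations of Mirror Descent or Dual Averaging. Regularized Bellman equations have since been developed for other convex functions of the policy \citep{LCO18,GSP19}. The second regularizer in their study is the \emph{relative entropy} used by REPS \citep{PMA10}. Its dual is not of Bellman form, but it has near-optimal regret \citep{ZN13,DGS14}. It is natural to ask whether one regularizer can have both properties.

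In this work, we show that the answer is no, and we measure the loss. We call a convex regularizer a \emph{Bellman regularizer} if its dual has one constraint per state, involving only the advantages in that state. For every communicating MDP, we determine the best regret in this class up to a factor polynomial in the size and diameter of the MDP and logarithmic in the horizon $T$. The worst case is a corridor with two actions. With $2m-1$ states, it forces regret $\Omega(T^{m/(m+1)})$ on the whole class, and no MDP of this size forces a larger exponent. The exponent is unchanged if the learning rate, or the regularizer itself, follows an arbitrary schedule.

Our results also show how far the conditional entropy can be taken. \citet{NJG17} assume that the MDP is unichain. Among communicating MDPs, this assumption is exactly what the conditional entropy needs for $O(\sqrt T)$ regret: without it, the best learning rate gives $\Theta(T/\log T)$. In MDPs with mixing time $\tau$, the conditional entropy loses a factor $\sqrt\tau$ against the relative entropy in the worst case, and no Bellman regularizer avoids this loss.

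The closest earlier result that we know of is due to \citet[Theorem~1]{ABL14}. Answering a question of \citet{KWK10}, they showed that exponential weights over a combinatorial set can lose a factor $\sqrt d$ in dimension $d$, at every learning rate. We borrow their plan of defeating strong regularization with constant rewards and weak regularization with alternating rewards. Their bound concerns one regularizer and leaves the rate $\sqrt T$ intact, while ours concerns a whole class and changes the exponent. In extensive-form games, Bellman regularizers are known as \emph{dilated} regularizers \citep{HGPS10}, and the recent results about them are positive. When the return of each pure strategy is bounded, the dilated entropy is optimal up to logarithmic factors on trees \citep{FKF24} and on directed acyclic graphs \citep{FMJRF25}. Regret of order $\sqrt T$ is also known for the conditional entropy in finite-horizon MDPs \citep{MBGO24}. Our lower bounds show that these results have no counterpart for general MDPs with cycles, whichever function is dilated.

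Section~\ref{sec:prelim} describes the setting and Section~\ref{sec:bellman} identifies the Bellman regularizers. Section~\ref{sec:regret} states the main bounds, and Section~\ref{sec:algs} treats the two algorithmic schemes of \citet{NJG17}. The proofs are in the appendices.

\paragraph{Notation.} The simplex over a finite set $\mathcal S$ is $\Delta(\mathcal S)$. Inequalities between vectors and scalars hold entrywise, $\spn(v)=\max v-\min v$, and logarithms are natural. A subscript in $O_M$ or $\Omega_M$ means that the constant depends on the MDP $M$.

\section{Preliminaries on online learning in Markov decision processes}\label{sec:prelim}
Let $M=(\X,\A,P)$ be a known MDP with $n\ge2$ states and $K\ge2$ actions. Its stationary state-action distributions form the polytope
\[
\Delta=\Big\{\mu\in\Delta(\X\times\A):\ \sum_b\mu(y,b)=\sum_{x,a}P(y|x,a)\mu(x,a)\ \ (\forall y)\Big\}.
\]
We write $\nu_\mu(x)=\sum_a\mu(x,a)$ and $\pi_\mu(a|x)=\mu(x,a)/\nu_\mu(x)$. For $V\in\real^\X$, the function $PV-V$ maps $(x,a)$ to $\sum_yP(y|x,a)V(y)-V(x)$. It is orthogonal to every $\mu\in\Delta$.

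\begin{assumption}\label{ass:comm}
The MDP is \emph{communicating} with diameter $D$: any state can be reached from any other in at most $D$ steps in expectation, under a suitable policy.
\end{assumption}

We fix a number $L\ge1$ and distributions $\mu^{x,a}\in\Delta$ such that
\begin{equation}\label{eq:L}
\mu^{x,a}(x,a)=\nu_{\mu^{x,a}}(x)\ge1/L\qquad(\forall x,a).
\end{equation}
Playing $a$ in $x$ and returning to $x$ as fast as possible shows that $L=D+1$ is always allowed.

Every strictly positive policy $\pi$ induces an irreducible chain, with stationary distributions $\nu_\pi$ and $\mu_\pi$. For a reward function $g$, its value function $V_g^\pi$ and advantage function $A_g^\pi$ are defined by
\[
A_g^\pi=g-\ip{\mu_\pi}{g}+PV_g^\pi-V_g^\pi,\qquad \sum_a\pi(a|x)A_g^\pi(x,a)=0\quad(\forall x).
\]
This gives the performance-difference identity
\begin{equation}\label{eq:PD}
\ip{\mu-\mu_\pi}{g}=\ip{\mu}{A_g^\pi}\qquad(\forall\mu\in\Delta).
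\end{equation}

We study online linear optimization over $\Delta$. In round $k=1,\dots,T$, the learner picks $\mu_k\in\Delta$, observes a reward function $r_k$ with $\|r_k\|_\infty\le1$, and earns $\ip{\mu_k}{r_k}$. A \emph{regularizer} is a proper, lower semicontinuous convex function $R:\Delta\to\real\cup\{\infty\}$. The learning rate is absorbed into $R$, which may depend on both $M$ and $T$. The learner plays
\begin{equation}\label{eq:FTRL}
\mu_{k+1}\in\argmax_{\mu\in\Delta}\big\{\ip{\mu}{S_k}-R(\mu)\big\},\qquad S_k=r_1+\dots+r_k,
\end{equation}
with any rule for breaking ties. This is Dual Averaging with a constant learning rate. It is also Mirror Descent when $R$ is differentiable and the iterates stay in the relative interior of $\Delta$, as they do for both entropies. Its worst-case regret is
\[
\Reg_T(R)=\sup_{r_1,\dots,r_T}\ \max_{\mu\in\Delta}\ \sum_{k=1}^T\ip{\mu-\mu_k}{r_k}.
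\]
The relative and conditional entropies are
\[
R_S(\mu)=\sum_{x,a}\mu(x,a)\log\mu(x,a),\qquad R_C(\mu)=\sum_{x,a}\mu(x,a)\log\pi_\mu(a|x).
\]
Our benchmark is the standard consequence of Pinsker's inequality \citep{SS12} that, in every MDP and for a suitable $\eta$,
\begin{equation}\label{eq:REPS}
\Reg_T(R_S/\eta)\le2\sqrt{T\log(nK)}.
\end{equation}

\section{Bellman regularizers: A duality view}\label{sec:bellman}
Let $\Phi(r)=\max_{\mu\in\Delta}\{\ip{\mu}{r}-R(\mu)\}$ be the regularized optimal average reward. A regularized Bellman equation has the form
\[
V(x)=F_x\Big(r(x,\cdot)-\lambda+\sum_yP(y|x,\cdot)V(y)\Big)\qquad(\forall x),
\]
where $F_x$ commutes with the addition of constants. For the conditional entropy, $F_x$ is a log-sum-exp function, and the dual problem minimizes $\lambda$ subject to these equations \citep[Section~3.2]{NJG17}. The equation at $x$ says that the advantages at $x$ lie in the set $\{F_x=0\}$. We allow arbitrary sets.

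\begin{definition}\label{def:bellman}
A regularizer $R$ is a \emph{Bellman regularizer} if there are nonempty sets $Z_x\subseteq\real^\A$ such that, for all $r\in\real^{\X\times\A}$,
\begin{equation}\label{eq:dual}
\Phi(r)=\inf\big\{\lambda:\ \exists V\ \forall x,\ \ (r-\lambda+PV-V)(x,\cdot)\in Z_x\big\}.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:char}
A regularizer $R$ is a Bellman regularizer if and only if
\begin{equation}\label{eq:dilated}
R(\mu)=\sum_{x:\,\nu_\mu(x)>0}\nu_\mu(x)\,\Omega_x\big(\pi_\mu(\cdot|x)\big)\qquad(\forall\mu\in\Delta)
\end{equation}
for some lower semicontinuous convex functions $\Omega_x:\Delta(\A)\to\real\cup\{\infty\}$. In this case, \eqref{eq:dual} holds with $Z_x=\{q:\ip pq\le\Omega_x(p)\ \ \forall p\}$.
\end{proposition}

The short proof is in Appendix~\ref{app:char}. The ``if'' direction is well known in other settings \citep{HGPS10,GSP19}. The class contains the conditional entropy relative to any reference policy, its Tsallis and quadratic variants, state-dependent temperatures, and hard convex constraints on the action distribution of each state.

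\section{The regret of Bellman regularizers}\label{sec:regret}
By Equation~\eqref{eq:dilated}, a Bellman regularizer restrains the policy at $x$ in proportion to how often $x$ is visited. However, a rarely visited state may decide where the process spends all of its time. We show that this mismatch determines the regret.

\subsection{A characterization for every MDP}
Define the \emph{influence} of a state-action pair under a strictly positive policy as
\[
I_\pi(x,a)=\max_{\|g\|_\infty\le1}\mu_\pi(x,a)A_g^\pi(x,a).
\]
This is the $\ell_1$ norm of the derivative of $\mu_\pi$ with respect to the logit of $a$ at $x$. Writing $\pi_{\min}$ for the smallest action probability of $\pi$, let
\begin{equation}\label{eq:kappa}
\kappa_T=\sup_{\pi>0}\ \max_{x,a}\ \min\bigg\{\pi_{\min},\ \frac{I_\pi(x,a)}{1+\sqrt{T\nu_\pi(x)}}\bigg\}.
\end{equation}
This number depends only on $M$ and $T$. For the upper bound, let $R_\eps$ be the Bellman regularizer with
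\[
\Omega_x(p)=\eps T\sum_a\log\frac1{p(a)}\quad\text{if }p\ge\eps,\qquad\Omega_x(p)=\infty\quad\text{otherwise}.
\]
This is the familiar logarithmic barrier (see, e.g., \citealp{WL18}), truncated and applied in each state.

\begin{theorem}\label{thm:main}
Let $T\ge16$.
\begin{enumerate}
\item[(a)] Every Bellman regularizer $R$ satisfies $\Reg_T(R)\ge T\kappa_T/(192L)$.
\item[(b)] Let $\eps=\kappa_T+1/T$. If $nKL\eps<1$, then $\Reg_T(R_\eps)\le3nK(L+\log T)(T\kappa_T+1)$.
\end{enumerate}
\end{theorem}

If $nKL\eps\ge1$, the bound in (b) exceeds $2T$ and holds for every regularizer. We prove the two parts in Appendices~\ref{app:lower} and~\ref{app:upper}.

The lower bound assumes neither smoothness nor strict convexity. Its first step uses the fact that every state is visited often by \emph{some} comparator, so that small regret forces every $\Omega_x$ to be nearly flat. The adversary can then steer the learner to any policy that is not too close to deterministic. Once there, it alternates the rewards in a direction controlled by a rarely visited state.

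\subsection{The worst case}
For $m\ge2$ and $\tau\in[2m,\infty]$, the \emph{corridor} $M_{m,\tau}$ has states $-(m-1),\dots,m-1$ and actions $-$ and $+$. With probability $1/\tau$, the next state is $0$. Otherwise the action moves the state one step in its direction, except that an outward step at either end is a self-loop.

The MDP $M_{m,\infty}$ is deterministic and has diameter $2m-2$. For finite $\tau$, the corridor is unichain and every policy mixes in $O(\tau)$ steps. In that case $\tau\ip{\mu_\pi}{r}$ is the expected return of an episode that starts at $0$ and ends at the first reset. Our game is then the usual episodic protocol with discount factor $1-1/\tau$ and normalized returns.

\begin{theorem}\label{thm:worst}
Let $T\ge16$.
\begin{enumerate}
\item[(a)] In $M_{m,\tau}$, every Bellman regularizer satisfies
\[
\Reg_T(R)\ge2^{-14}\min\big\{T^{m/(m+1)},\ \sqrt{\tau T}\big\}.
\]
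\item[(b)] Let $m\ge1$. Every communicating MDP with $n\le2m$ states has $\kappa_T\le7D\,T^{-1/(m+1)}$. Hence some Bellman regularizer has regret $O\big(nKD(D+\log T)\,T^{m/(m+1)}\big)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:worst}. The worst-case exponent is thus $1/2$ for two states, $2/3$ for up to four states, $3/4$ for up to six states, and so on. The constant in (a) does not depend on $m$. Taking $m=\lceil\log_2T\rceil$ and $\tau=T$ gives a unichain MDP in which every Bellman regularizer has regret $\Omega(T)$, while~\eqref{eq:REPS} is $O(\sqrt{T\log\log T})$.

\begin{corollary}
For every communicating MDP $M$ with at most $2m$ states, there is a rational number $\alpha\in[\frac12,\frac m{m+1}]$ such that the best regret of a Bellman regularizer is $\Omega_M(T^\alpha)$ and $O_M(T^\alpha\log T)$.
\end{corollary}

Indeed, $T\mapsto\kappa_T$ is semialgebraic by the Tarski--Seidenberg theorem, and a positive semialgebraic function on a half-line is asymptotic to a constant times a rational power \citep{BCR98}. The uniform policy in~\eqref{eq:kappa} gives $\kappa_T=\Omega_M(T^{-1/2})$, and Theorems~\ref{thm:main} and~\ref{thm:worst}(b) give the rest.

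\section{Algorithms}\label{sec:algs}
We now return to the exact versions of the two schemes studied by \citet{NJG17}.

\subsection{Mirror Descent and the unichain assumption}
Mirror Descent with the conditional entropy, started at the uniform policy, is the update~\eqref{eq:FTRL} with $R=R_C/\eta$. Recall that $M$ is \emph{unichain} if every stationary policy has a unique stationary distribution. Let $H$ be the supremum of $\spn(V_g^\pi)$ over $\pi>0$ and $\|g\|_\infty\le1$.

\begin{theorem}\label{thm:entropy}
Let $T\ge16$.
\begin{enumerate}
\item[(a)] If $M$ is unichain, then $H<\infty$ and $\inf_{\eta>0}\Reg_T(R_C/\eta)\le2\sqrt{(1+H)T\log K}$.
\item[(b)] If $M$ is not unichain, then
\[
\frac{T}{16\log(KT)}\le\inf_{\eta>0}\Reg_T(R_C/\eta)\le O_M\Big(\frac T{\log T}\Big).
\]
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:entropy}. Part (a) is a standard local-norm calculation, and we include it because it matches our lower bound. Suppose that every policy contracts total variation by a factor $1-1/\tau$, as in \citet{EKM09} and in $M_{m,\tau}$. Then $H\le2\tau$, so the regret with two actions is at most $3\sqrt{\tau T}$. By Theorem~\ref{thm:worst}(a), no Bellman regularizer improves on this by more than a constant in the three-state MDP $M_{2,\tau}$ once $T\ge\tau^3$.

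Part (b) already applies to two states with the actions ``stay'' and ``switch''. There the conditional entropy has regret $\Theta(T/\log T)$, while the logarithmic barrier has regret $O(\sqrt T\log T)$. Slowly mixing policies therefore defeat the conditional entropy, but they are not by themselves an obstacle for the whole class.

\subsection{Dual Averaging with arbitrary schedules}
Dual Averaging is usually run with a changing learning rate. More generally, we can replace $R$ by $R_k$ in~\eqref{eq:FTRL}, for any sequence of regularizers fixed in advance. This does not improve the worst-case exponent.

\begin{theorem}\label{thm:schedule}
There is a universal constant $c>0$ such that, for all $m\ge2$ and $T\ge2$, every sequence $R_0,\dots,R_{T-1}$ of Bellman regularizers has worst-case regret at least $c\,T^{m/(m+1)}/(m\log T)$ in $M_{m,\infty}$.
\end{theorem}

The point at which the learner is unstable may now move from round to round. The adversary in Appendix~\ref{app:schedule} follows it while oscillating with a random phase.

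\section{Conclusion}
The duality between the conditional entropy and the Bellman equations extends exactly to the regularizers of the form~\eqref{eq:dilated}. We have determined the regret exponent of this class in every communicating MDP. In the worst case it tends to one as the number of states grows, whereas the relative entropy always has exponent $1/2$.

These bounds concern changing rewards, so they do not affect the convergence of Mirror Descent for a fixed reward. They are also not lower bounds for every method built on dynamic programming. For example, Follow the Perturbed Leader \citep{KV05} attains $O_M(\sqrt T)$ expected regret with an unregularized planner, by randomizing. We do not know whether learning rates that adapt to the observed rewards can beat Theorem~\ref{thm:schedule}, or whether any MDP has an exponent that is not of the form $m/(m+1)$.

\appendix
\section{Proofs of the general results}

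\subsection{The proof of Proposition~\ref{prop:char}}\label{app:char}
Write $Z=\prod_xZ_x$. Suppose that~\eqref{eq:dual} holds, and let $\mu\in\Delta$. If $q=r-\lambda+PV-V$, then $\ip\mu q=\ip\mu r-\lambda$. Every $q\in Z$ has this form for some $r,\lambda,V$. By Fenchel biconjugation,
\begin{equation}\label{eq:support}
R(\mu)=\sup_r\{\ip\mu r-\Phi(r)\}=\sup_{q\in Z}\ip\mu q.
\end{equation}
This is~\eqref{eq:dilated} with $\Omega_x(p)=\sup_{q\in Z_x}\ip pq$.

Conversely, assume~\eqref{eq:dilated} and define $Z_x$ as in the statement. These sets are nonempty, closed, convex and downward closed. Affine functions on the simplex are linear, so $\Omega_x(p)=\sup_{q\in Z_x}\ip pq$ and $R(\mu)=\sup_{q\in Z}\ip\mu q$. The minimax theorem and LP duality give
\[
\Phi(r)=\inf_{q\in Z}\max_{\mu\in\Delta}\ip\mu{r-q}=\inf_{q\in Z}\min\{\lambda:\exists V,\ r-\lambda+PV-V\le q\}.
\]
Since $Z$ is downward closed, this is~\eqref{eq:dual}.\qed

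\subsection{The lower bound in Theorem~\ref{thm:main}}\label{app:lower}
We use three lemmas. The first turns a quick change in the slope of $\Phi$ into regret, and holds for every regularizer.

\begin{lemma}\label{lem:osc}
Let $T\ge16$, $\|q\|_\infty\le T/4$, $\|g\|_\infty\le1$ and $0\le w\le T/8$. Let $\phi(s)=\Phi(q+sg)$. Suppose that every subgradient of $\phi$ on $(w,\infty)$ exceeds every subgradient on $(-\infty,0)$ by at least $\alpha\ge0$. Then $\Reg_T(R)\ge\alpha T/(8(w+2))$.
\end{lemma}
\begin{proof}
A convex function on $\real$ has countably many kinks, so we can choose $s_0\in(-1,0)$ with $\phi$ differentiable on $s_0+\mathbb Z$. At these points, every maximizer in~\eqref{eq:FTRL} for $S_k=q+sg$ has $\ip\mu g=\phi'(s)$. Let $N=\lceil w\rceil+1\le w+2\le T/4$.

For the first $T_0=\lfloor T/2\rfloor$ rounds, use the constant reward $(q+s_0g)/T_0$. The best fixed $\mu$ for this reward earns at least as much as the learner. Then repeat a cycle of $N$ rewards $g$ and $N$ rewards $-g$, and fill any remaining rounds with zeros. There is room for $\lfloor T/(4N)\rfloor\ge T/(8N)$ cycles. In each cycle, a fixed $\mu$ earns zero and the learner earns
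\[
\sum_{j=0}^{N-1}\phi'(s_0+j)-\sum_{j=1}^N\phi'(s_0+j)=\phi'(s_0)-\phi'(s_0+N)\le-\alpha.\qedhere
\]
\end{proof}

The second lemma shows that a Bellman regularizer that is small near each $\mu^{x,a}$ is flat in every state.

\begin{lemma}\label{lem:flat}
Let $R$ be a Bellman regularizer with $\min R=0$, and let $\xi=2LB/T\le1$. Suppose that for each $(x,a)$ there is $\mu\in\Delta$ with
\begin{equation}\label{eq:near}
R(\mu)+T\|\mu-\mu^{x,a}\|_1<B.
\end{equation}
After adding a constant to $R$ that preserves~\eqref{eq:near}, we can choose the representation~\eqref{eq:dilated} so that, for all $x$,
\begin{equation}\label{eq:flat}
\Omega_x\ge0\quad\text{everywhere},\qquad\Omega_x(p)\le\xi T\quad\text{whenever }p\ge\xi.
\end{equation}
\end{lemma}
\begin{proof}
Choose $\lambda>0$ so small that $R+\lambda$ satisfies~\eqref{eq:near}. Since $\Phi(0)=0$, Proposition~\ref{prop:char} gives $V$ such that $q=-\lambda+PV-V$ has $\ip p{q(x,\cdot)}\le\Omega_x(p)$ for all $x,p$. Subtract $\ip p{q(x,\cdot)}$ from $\Omega_x(p)$. This makes $\Omega_x$ nonnegative and adds $\lambda$ to $R$.

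Fix $x$. For each $a$, the distribution $\mu$ in~\eqref{eq:near} has $\nu_\mu(x)\ge1/L-B/T\ge1/(2L)$ and $\sum_{b\ne a}\mu(x,b)\le B/T$. Thus $p^a=\pi_\mu(\cdot|x)$ satisfies $p^a(a)\ge1-\xi$ and $\Omega_x(p^a)\le2LB=\xi T$. It remains to show that every $p\ge\xi$ lies in the convex hull of the $p^a$. For any $v\in\real^\A$ and any $a$ maximizing $v$, we have
\[
\ip{p^a}v\ge\max v-\xi\,\spn(v)\ge\ip pv.
\]
So no hyperplane separates $p$ from the hull.
\end{proof}

The third lemma relates the influence to a finite change of policy.

\begin{lemma}\label{lem:perturb}
Let $\pi>0$, $p=\pi(\cdot|x)$ and $p^\pm=p\pm\frac12p(a)(e_a-p)$, where $e_a$ is the point mass at $a$. Let $\pi^+$ be $\pi$ with $p$ replaced by $p^+$, and let $g$ attain $I=I_\pi(x,a)$. Then $p/2\le p^\pm\le3p/2$ and
\[
\ip{\mu_{\pi^+}-\mu_\pi}g=\frac{\nu_{\pi^+}(x)}{2\nu_\pi(x)}\,I\ge\frac I3.
\]
In particular, $I\le6$.
\end{lemma}
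\begin{proof}
The bounds on $p^\pm$ are immediate. In~\eqref{eq:PD}, only the state $x$ contributes, and it gives $\frac12\nu_{\pi^+}(x)p(a)A_g^\pi(x,a)$. The mean return time $1/\nu_\pi(x)$ is a linear function of $p$ with positive coefficients, so $\nu_{\pi^+}(x)\ge\frac23\nu_\pi(x)$. Finally, the left-hand side is at most $2$.
\end{proof}

We can now prove Theorem~\ref{thm:main}(a). Fix $\pi>0$ and $(x,a)$ for which the minimum in~\eqref{eq:kappa} is positive, and call this minimum $\eps$. Write $I=I_\pi(x,a)$ and $\nu=\nu_\pi(x)$, so that
\begin{equation}\label{eq:eps}
\pi\ge\eps,\qquad\eps\le I,\qquad\eps^2T\nu\le I^2.
\end{equation}
Take any $B>\Reg_T(R)$ and let $\xi=2LB/T$. It suffices to derive a contradiction from $\xi<\eps/96$.

\paragraph{The regularizer is flat.} Under a constant reward $g$, the iterate $\mu_k$ is a subgradient of $\Phi$ at $(k-1)g$. Hence
\begin{equation}\label{eq:constant}
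\sum_{k=1}^T\ip{\mu_k}g\le\Phi(Tg)-\Phi(0).
\end{equation}
Normalize $\min R=0$. For any $\mu^*\in\Delta$, the minimax theorem gives
\[
\Reg_T(R)\ge\max_{\|g\|_\infty\le1}\min_{\mu}\big\{R(\mu)+T\ip{\mu^*-\mu}g\big\}=\min_\mu\big\{R(\mu)+T\|\mu-\mu^*\|_1\big\}.
\]
So Lemma~\ref{lem:flat} applies, and we may assume~\eqref{eq:flat}.

\paragraph{The learner can be steered to $\pi$.} For each state $y$, the function $\Omega_y$ is finite in a neighborhood of $p=\pi(\cdot|y)$. It therefore has a linear minorant $\ip\cdot{q(y,\cdot)}$ that is tight at $p$. In particular, $\ip p{q(y,\cdot)}\in[0,\xi T]$. Move mass $\eps-\xi$ in $p$ from the smallest entry of $q(y,\cdot)$ to the largest. The result is still at least $\xi$, so~\eqref{eq:flat} gives $(\eps-\xi)\,\spn(q(y,\cdot))\le\xi T$. Consequently
\[
\|q\|_\infty\le\xi T+\frac{\xi T}{\eps-\xi}\le\frac T4.
\]
Also $\ip\mu q\le R(\mu)$ on $\Delta$, with equality at $\mu_\pi$. Thus $\Phi(q)=0$, and $\mu_\pi$ attains it.

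\paragraph{The learner is unstable at $\pi$.} Take $p^\pm$, $\pi^+$ and $g$ from Lemma~\ref{lem:perturb}, and let $d=\ip{\mu_{\pi^+}-\mu_\pi}g$. Both $p^+$ and $p^-$ are at least $\xi$. Since $p^+=2p-p^-$, we have $\ip{p^+}{q(x,\cdot)}\ge-\Omega_x(p^-)\ge-\xi T$. Therefore
\[
R(\mu_{\pi^+})-\ip{\mu_{\pi^+}}q=\nu_{\pi^+}(x)\big(\Omega_x(p^+)-\ip{p^+}{q(x,\cdot)}\big)\le2\xi T\nu_{\pi^+}(x)=\frac{wd}2,
\]
where $w=8\xi T\nu/I$. By~\eqref{eq:eps}, $w\le T/12$.

The convex function $\chi(s)=\Phi(q+sg)-s\ip{\mu_\pi}g$ is nonnegative and vanishes at $0$, so its slopes on $(-\infty,0)$ are nonpositive. For $s>w$, testing with $\mu_{\pi^+}$ gives $\chi(s)\ge sd-wd/2\ge sd/2$. Its slopes there are thus at least $d/2\ge I/6$. Lemma~\ref{lem:osc} now gives
\[
\frac{\xi T}2\ge B>\frac{IT}{48(w+2)},\qquad\text{that is,}\qquad\xi w+2\xi>\frac I{24}.
\]
But~\eqref{eq:eps} and $\xi<\eps/96$ give $2\xi<I/48$ and $\xi w=8\xi^2T\nu/I<I/48$. This is a contradiction.\qed

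\subsection{The upper bound in Theorem~\ref{thm:main}}\label{app:upper}
We begin with a calculation that we will also use for the conditional entropy. The be-the-leader inequality \citep[Lemma~2.3]{SS12} states that, for every $\mu\in\Delta$,
\begin{equation}\label{eq:BTL}
\sum_k\ip{\mu-\mu_k}{r_k}\le R(\mu)-\min R+\sum_kd_k,\qquad d_k=\ip{\mu_{k+1}-\mu_k}{r_k}.
\end{equation}
Suppose that the iterates are strictly positive. Fix $k$ and consider the segment $\mu^t=(1-t)\mu_k+t\mu_{k+1}$, with state distribution $\nu^t$ and policy $\pi^t$. Let $\ell^t(x,a)=\frac{d}{dt}\log\pi^t(a|x)$. Differentiating~\eqref{eq:PD} gives, for every $t\in[0,1]$,
\begin{equation}\label{eq:first}
d_k=\sum_{x,a}\mu^t(x,a)A_{r_k}^{\pi^t}(x,a)\,\ell^t(x,a).
\end{equation}
Suppose also that each $\Omega_x$ is smooth along the segment, and let $\psi(t)=R(\mu^t)$. Optimality of the two endpoints gives $\psi'(0)\ge\ip{\mu_{k+1}-\mu_k}{S_{k-1}}$ and $\psi'(1)\le\ip{\mu_{k+1}-\mu_k}{S_k}$. Hence $\int_0^1\psi''\le d_k$. Both $\nu^t$ and $\nu^t\pi^t$ are affine in $t$, so $2\dot\nu\dot\pi+\nu\ddot\pi=0$ and the terms with $\nabla\Omega_x$ cancel in $\psi''$. We obtain
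\begin{equation}\label{eq:second}
\int_0^1\sum_x\nu^t(x)\,\dot\pi^t(\cdot|x)^\top\nabla^2\Omega_x\big(\pi^t(\cdot|x)\big)\,\dot\pi^t(\cdot|x)\,dt\le d_k.
\end{equation}

Now take $R=R_\eps$. Its domain is the convex set where $\mu(x,a)\ge\eps\nu_\mu(x)$ for all $x,a$. By Assumption~\ref{ass:comm}, all points of this set are strictly positive. Inequality~\eqref{eq:second} becomes
\[
\int_0^1\sum_{x,a}\nu^t(x)\,\ell^t(x,a)^2\,dt\le\frac{d_k}{\eps T}.
\]
Each $\pi^t(a|x)$ is a ratio of affine functions, hence monotone in $t$. It lies in $[\eps,1]$ and $\eps\ge1/T$, so $\int_0^1|\ell^t(x,a)|\,dt\le\log T$. Since $\pi^t\ge\eps>\kappa_T$, the definition~\eqref{eq:kappa} gives $I_{\pi^t}(x,a)\le\eps(1+\sqrt{T\nu^t(x)})$. Integrating~\eqref{eq:first} and applying the Cauchy--Schwarz inequality,
\[
d_k\le\eps\int_0^1\sum_{x,a}\Big(1+\sqrt{T\nu^t(x)}\Big)|\ell^t(x,a)|\,dt\le\eps nK\log T+\sqrt{\eps nKd_k}.
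\]
It follows that $d_k\le\eps nK(2\log T+1)$.

Finally, let $\bar\mu$ be the average of the $\mu^{x,a}$, so that $\bar\mu\ge1/(nKL)$. Given a comparator $\mu^*$, let $\theta=nKL\eps$ and $\mu=(1-\theta)\mu^*+\theta\bar\mu$. Then $\mu\ge\eps$ and $R_\eps(\mu)\le\eps TK\log T$. Replacing $\mu^*$ by $\mu$ costs at most $2\theta T$. As $R_\eps\ge0$, Equation~\eqref{eq:BTL} gives
\[
\Reg_T(R_\eps)\le\eps T\big(2nKL+K\log T+nK(2\log T+1)\big)\le3nK(L+\log T)\,\eps T.
\]
This is the claimed bound.\qed

\section{The worst case and the two algorithms}

\subsection{The proof of Theorem~\ref{thm:worst}}\label{app:worst}
\paragraph{The corridor.} Let $\gamma=1-1/\tau$. Since $\tau\ge2m\ge4$, we have $\gamma\ge3/4$ and $\gamma^{m-1}\ge1/2$. Consider the policy that plays $a$ at $x$ and moves toward $x$ elsewhere. Started at $0$, it is at $x$ at times $|x|,|x|+2,\dots$ until the first reset. The stationary probability of $x$ is therefore at least $\gamma^{m-1}/(1+\gamma)\ge1/4$, which also holds for $\tau=\infty$. So we may take $L=4$.

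Let $\eps=\frac14T^{-1/(m+1)}$. Let $\pi$ be uniform at $0$ and move inward with probability $\eps$ in every other state. We show that the state $0$ is influential and rarely visited.

Take $g(x,a)=\mathrm{sign}(x)$. By symmetry its average reward is zero. With the normalization $V_g^\pi(0)=0$, the value $V_g^\pi(1)$ is the mean time $h$ to reach $0$ from $1$. Thus $A_g^\pi(0,+)=\gamma h$, and the mean return time to $0$ is $1/\nu_\pi(0)=1+\gamma h$. Since $\gamma h\ge\gamma(1+\gamma(1-\eps))\ge1$,
\[
I_\pi(0,+)\ge\frac{\gamma h}{2(1+\gamma h)}\ge\frac14.
\]
For $0\le j\le m-2$, the states above $j$ have total mass at most $1/2$. Balancing the flows into and out of this set gives
\[
\frac\gamma2\,\nu_\pi(j)\le\gamma\eps\,\nu_\pi(j+1)+\frac1{2\tau}.
\]
Iterating, $\nu_\pi(0)\le(2\eps)^{m-1}+3/\tau$. Hence $1+\sqrt{T\nu_\pi(0)}\le4\max\{T^{1/(m+1)},\sqrt{T/\tau}\}$, and
\[
\kappa_T\ge\frac1{16}\min\big\{T^{-1/(m+1)},\sqrt{\tau/T}\big\}.
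\]
Theorem~\ref{thm:main}(a) proves part (a), because $16\cdot192\cdot4<2^{14}$.

\paragraph{General MDPs.} Let $\pi\ge\eps>0$ and $\|g\|_\infty\le1$, and put $\beta=D/\eps\ge2$. The function $u=\max V_g^\pi-V_g^\pi$ is nonnegative and satisfies
\begin{equation}\label{eq:sub}
\sum_a\pi(a|x)\sum_yP(y|x,a)u(y)\le u(x)+2.
\end{equation}
Sort its values as $0=u_1\le\dots\le u_n$. For $j<n$, some action in one of the first $j$ states leaves this set with probability at least $1/D$; otherwise leaving it would take more than $D$ steps in expectation. Then~\eqref{eq:sub} gives $u_{j+1}\le\beta(u_j+2)$. By induction,
\begin{equation}\label{eq:levels}
u_j\le4\beta^{j-1}-4.
\end{equation}
If $x$ is among the first $m$ states, then~\eqref{eq:sub} and~\eqref{eq:levels} give
\[
\pi(a|x)\,|A_g^\pi(x,a)|\le2+u(x)+\pi(a|x)\sum_yP(y|x,a)u(y)\le2u(x)+4\le8\beta^{m-1}.
\]
Replacing $g$ by $-g$ gives the same bound for the last $m$ states. As $n\le2m$, this covers every state. So $I_\pi(x,a)\le8\nu_\pi(x)\beta^{m-1}$, and Lemma~\ref{lem:perturb} yields $I_\pi(x,a)^2\le48\nu_\pi(x)\beta^{m-1}$.

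If $\eps$ is the minimum in~\eqref{eq:kappa}, then~\eqref{eq:eps} now gives $\eps^2T\le48(D/\eps)^{m-1}$. This implies $\eps\le7D\,T^{-1/(m+1)}$. The regret bound follows from Theorem~\ref{thm:main}(b) with $L=D+1$.\qed

\subsection{The proof of Theorem~\ref{thm:entropy}}\label{app:entropy}
Let $R=R_C/\eta$. The iterates are strictly positive. Otherwise, Assumption~\ref{ass:comm} would give a pair with $\mu(x,a)=0<\nu_\mu(x)$. Mixing in a small fraction $t$ of $\bar\mu$ would then reduce $R_C$ by order $t\log(1/t)$ and change the linear term by only $O(t)$.

We first bound the second moment of the advantages. Let $(X,A)\sim\mu_\pi$ and $Y\sim P(\cdot|X,A)$. Write $V=V_g^\pi$ and $G=g(X,A)-\ip{\mu_\pi}g$, where $\|g\|_\infty\le1$. Then $\mathbb E[G+V(Y)\,|\,X]=V(X)$, and $X$ and $Y$ have the same law. Since $\mathbb EG=0$ and $\mathbb EG^2\le1$,
\[
\sum_{x,a}\mu_\pi(x,a)A_g^\pi(x,a)^2\le\mathbb E\big[(G+V(Y)-V(X))^2\big]=\mathbb EG^2+2\,\mathbb E[GV(Y)]\le1+\spn(V).
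\]
For the conditional entropy, \eqref{eq:second} reads $\int_0^1\sum_{x,a}\mu^t(x,a)\ell^t(x,a)^2\,dt\le\eta d_k$. Suppose that $H'$ bounds the spans of the value functions along all the segments. Then~\eqref{eq:first} and the Cauchy--Schwarz inequality give $d_k\le\eta(1+H')$, so
\begin{equation}\label{eq:entreg}
\Reg_T(R_C/\eta)\le\frac{\log K}\eta+\eta(1+H')T.
\end{equation}

\paragraph{Unichain MDPs.} Fix a state $x_0$, and let $P_\pi$ be the transition matrix of $\pi$. For every stationary policy, the map $(\rho,V)\mapsto\rho+V-P_\pi V$ is invertible on $\{V(x_0)=0\}$. Its inverse is continuous on the compact set of policies, so $H<\infty$. Optimizing $\eta$ in~\eqref{eq:entreg} proves (a).

\paragraph{The upper bound in (b).} Since the iterates are strictly positive, the policy $\pi$ computed from $S_k$ satisfies $\frac1\eta\log\pi=S_k-\lambda+PV-V$ for some $V$, with $\lambda=\Phi(S_k)\le T+\frac1\eta\log K$. Put $C=2T+\frac1\eta\log K$, so that $S_k-\lambda\ge-C$. From $\log\pi\le0$ we get $PV-V\le C$. Following a fastest route to a maximizer of $V$ shows that $\spn(V)\le DC$. Hence $\log\pi\ge-\eta(D+1)C$.

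Choose $\eta=\log T/(4n(D+1)T)$. All iterates, and thus all policies on the segments, then satisfy $\pi\ge K^{-(D+1)}T^{-1/(2n)}$. By~\eqref{eq:levels} with $j=n$, we can take $H'=O_M(\sqrt T)$. So~\eqref{eq:entreg} is $O_M(T/\log T)$.

\paragraph{The lower bound in (b).} Some policy has two disjoint closed classes, and so does any deterministic policy $\sigma$ within its support. Let $\mu^1$ and $\mu^2$ be stationary distributions of $\sigma$ with disjoint supports. Let $u$ be the reward that is $0$ on the pairs $(x,\sigma(x))$ and $-1$ elsewhere. We have $\Phi(0)=\frac1\eta\log K$, and maximizing separately in each state gives
\begin{equation}\label{eq:Phiu}
\Phi(tu)\le\frac1\eta\log\big(1+(K-1)e^{-\eta t}\big).
\end{equation}

Let $\eta_0=4\log(KT)/T$. If $\eta\le\eta_0$, use the constant reward $u$ and the comparator $\mu^1$. By~\eqref{eq:constant} and~\eqref{eq:Phiu}, the regret is at least
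\[
-\frac1\eta\log\Big(1-\frac{K-1}K\big(1-e^{-\eta T}\big)\Big)\ge\frac{1-e^{-\eta T}}{2\eta}\ge\frac{1-e^{-\eta_0T}}{2\eta_0}\ge\frac T{16\log(KT)}.
\]

If $\eta>\eta_0$, let $q=Tu/4$, so that $\Phi(q)\le1/(\eta T)\le1/4$. Let $g$ be $1$ on the support of $\mu^1$, $-1$ on the support of $\mu^2$, and $0$ elsewhere. Testing with $\mu^1$ and $\mu^2$ gives $\Phi(q\pm g)\ge1$. After changing the sign of $g$ if necessary, $s\mapsto\Phi(q+sg)$ has nonpositive slopes on $(-\infty,0)$. Its slopes on $(1,\infty)$ are at least $3/4$. Lemma~\ref{lem:osc} gives regret at least $T/32\ge T/(16\log(KT))$.\qed

\subsection{The proof of Theorem~\ref{thm:schedule}}\label{app:schedule}
The state-action pairs of $M_{m,\infty}$ split into $2m$ cycles: the left loop, the $2m-2$ two-cycles between adjacent states, and the right loop. A distribution is stationary exactly when it is constant on each cycle. We denote these constants by $z_0,\dots,z_{2m-1}$ from left to right, so that $\mu(0,-)=z_{m-1}$ and $\mu(0,+)=z_m$. The uniform distributions $\mu^j$ on the cycles satisfy~\eqref{eq:L} with $L=2$.

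Normalize $\min R_k=0$, and let $\Phi_k$ correspond to $R_k$. Let $B$ be the worst-case regret. The first round alone gives $B\ge1$, because $\mu_1$ puts mass at most $1/2$ on one of the loops. We may therefore assume that $T$ exceeds a universal constant. Set
\[
\delta=\frac{16mB(1+\log T)}T,\qquad\xi=12\delta,\qquad N=\big\lceil T^{1/(m+1)}\big\rceil.
\]
If $\xi>10^{-3}T^{-1/(m+1)}$, the theorem holds. We assume the opposite from now on.

\paragraph{Many regularizers are flat.} Let $g^j$ be $0$ on cycle $j$ and $-1$ elsewhere, so that $\ip\mu{g^j}=-\frac12\|\mu-\mu^j\|_1$ on $\Delta$. Under the constant reward $\theta g^j$ with $\theta\in(0,1]$, we have $-\sum_k\ip{\mu_{k+1}}{g^j}\le\min\{T,B/\theta\}$. For almost every $\theta$, the derivative of $\Phi_k(\theta kg^j)$ is $k\ip{\mu_{k+1}}{g^j}$. Integrating over $\theta$,
\[
\sum_{k=1}^{T-1}\frac{-\Phi_k(kg^j)}k\le B(1+\log T).
\]
All terms are nonnegative. Call $k$ \emph{good} if $T/2\le k<T$ and $-\Phi_k(kg^j)\le\delta k$ for all $j$. The second condition fails for at most $T/8$ indices, so at least $T/4$ indices are good.

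For a good $k$ and each $j$, some $\mu$ has $R_k(\mu)+\frac k2\|\mu-\mu^j\|_1\le\delta k$, and therefore
\begin{equation}\label{eq:good}
R_k(\mu)+T\|\mu-\mu^j\|_1<3\delta T.
\end{equation}
By Lemma~\ref{lem:flat}, we may shift $R_k$ by a constant so that both~\eqref{eq:good} and~\eqref{eq:flat} hold, with our value of $\xi$.

\paragraph{A flat regularizer cannot stay undecided.} Let $u$ be $-1$ on the two-cycles and $0$ on the loops. Let $h$ be $1$ on the right loop, $-1$ on the left loop and $0$ elsewhere. Define $\phi_k(s)=\Phi_k(ku+sh)$.

\begin{lemma}\label{lem:window}
If $k$ is good, then $\phi_k$ is not $\frac1{20}$-Lipschitz on any interval of length $N$ in $[-2T,2T]$.
\end{lemma}
\begin{proof}
Suppose otherwise, and let $s$ be the midpoint of the interval. Put $S=ku+sh$ and $\lambda=\phi_k(s)$, and let $\mu$ attain $\Phi_k(S)$. Then $|\ip\mu h|\le1/20$. Since $R_k\ge0$, we have $\lambda\le2T$. Using~\eqref{eq:good} for the loop favored by $s$ gives $\lambda\ge-\xi T$.

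The infimum in~\eqref{eq:dual} is attained, with the sets $Z_x$ of Proposition~\ref{prop:char}. Indeed, $\Omega_x$ is finite at the uniform distribution. So for nearly optimal solutions, $P_\pi V-V$ is bounded above under the uniform policy $\pi$. Irreducibility then bounds $\spn(V)$, and the sets $Z_x$ are closed. We thus have $q=S-\lambda+PV-V$ with $f_x(p):=\Omega_x(p)-\ip p{q(x,\cdot)}\ge0$, and
\begin{equation}\label{eq:gap}
\lambda-\ip{\mu'}S+R_k(\mu')=\sum_{x:\,\nu_{\mu'}(x)>0}\nu_{\mu'}(x)f_x\big(\pi_{\mu'}(\cdot|x)\big)\qquad(\forall\mu'\in\Delta).
\end{equation}
In particular, $f_x(\pi_\mu(\cdot|x))=0$ whenever $\nu_\mu(x)>0$.

The two entries of $q$ on a two-cycle sum to $-2(k+\lambda)\in[-6T,-T/2]$. The entries on the loops are at least $-4T$. If $a,b$ are the two actions in either order, then~\eqref{eq:flat} gives
\begin{equation}\label{eq:local}
\xi q(x,a)+(1-\xi)q(x,b)\le\xi T.
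\end{equation}
So every entry of $q$ is at most $\xi T+2\xi\|q\|_\infty$. It follows that $\|q\|_\infty\le6T+\xi T+2\xi\|q\|_\infty$, and hence $\|q\|_\infty\le7T$.

If $\nu_\mu(x)>0$, then $\ip{\pi_\mu(\cdot|x)}{q(x,\cdot)}=\Omega_x(\pi_\mu(\cdot|x))\ge0$. Subtracting this from~\eqref{eq:local},
\begin{equation}\label{eq:rare}
\big(\pi_\mu(a|x)-\xi\big)\big(q(x,b)-q(x,a)\big)\le\xi T.
\end{equation}
Every two-cycle contains a pair with $q(x,a)\le-T/4$. If $\nu_\mu(x)>0$, then $q(x,b)\ge0$ and~\eqref{eq:rare} gives $\pi_\mu(a|x)\le5\xi$. So $\mu(x,a)\le10\xi\mu(x,b)$, which is also true when $\nu_\mu(x)=0$. This shows that
\[
z_j\le10\xi\max\{z_{j-1},z_{j+1}\}\qquad(1\le j\le2m-2).
\]
By induction on $i$, we have $z_j\le(10\xi)^i$ for $i\le j\le2m-1-i$. In particular, $\nu_\mu(0)\le2(10\xi)^{m-1}$, and the two loops carry mass at least $0.95$.

By symmetry, assume that $z_m\le z_{m-1}$. Form $\mu'\in\Delta$ by doubling $z_m,\dots,z_{2m-1}$ and normalizing. The normalizer lies in $[1,2]$, so
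\[
\ip{\mu'}h\ge\frac12\Big(\frac{0.95}2-\frac32\cdot\frac1{20}\Big)=\frac15.
\]
Only the policy at $0$ has changed. If $\nu_\mu(0)=0$, the gap~\eqref{eq:gap} vanishes. Otherwise, identify an action distribution with the probability it gives to $+$. This probability has moved from $t\le1/2$ to $t'=2t/(1+t)\le\min\{2t,2/3\}$. Let $G=q(0,-)-q(0,+)\le14T$. By~\eqref{eq:flat}, $f_0(3/4)\le\xi T+(3/4-t)G$. By~\eqref{eq:rare}, $tG\le15\xi T$. Since $f_0$ is convex and $f_0(t)=0$,
\[
f_0(t')\le\frac{t'-t}{3/4-t}\,f_0(3/4)\le\xi T+t\max\{G,0\}\le16\xi T.
\]
The gap~\eqref{eq:gap} is therefore at most $4(10\xi)^{m-1}\cdot16\xi T\le7T(10\xi)^m\le N/1000$. Testing with $\mu'$ gives
\[
\phi_k(s+N/2)-\phi_k(s)\ge\frac N{10}-\frac N{1000}>\frac N{40},
\]
which contradicts the Lipschitz bound.
\end{proof}

\paragraph{The adversary.} We use rewards $u+yh$ with $|y|\le1$, so that $S_k=ku+s_kh$. Choose $b_0\in(0,1)$ such that all $\phi_k$ are differentiable on $b_0+\mathbb Z$. If $s_k$ lies in this set, the learner earns at most $(s_{k+1}-s_k)\phi_k'(s_k)$ in round $k+1$.

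The adversary keeps a base $b\in b_0+\mathbb Z$ and a phase $i\in\{0,\dots,2N-1\}$, and maintains $s_k=b+\min\{i,2N-i\}$. It spends the first $N+1$ rounds reaching the position with $b=b_0$ and a uniformly random phase. In each later round $k+1$, it applies the first of these rules that fits:
\begin{enumerate}
\item If $\phi_k'(b)\ge1/40$, decrease $b$ by one.
\item If $\phi_k'(b+N)\le-1/40$, increase $b$ by one.
\item Increase $i$ by one modulo $2N$.
\end{enumerate}
The choice of rule does not depend on the phase, so the phase stays uniform. Also $[b,b+N]\subseteq[-2T,2T]$ throughout.

Under the first two rules, the learner earns at most $-1/40$, by monotonicity of $\phi_k'$. Under the third, averaging over the phase telescopes, and the learner's expected reward is at most
\[
\frac{\phi_k'(b)-\phi_k'(b+N)}{2N}\le0.
\]
If $k$ is good, Lemma~\ref{lem:window} gives $\phi_k'(b)<-1/20$ or $\phi_k'(b+N)>1/20$. As the first two rules did not apply, the expected reward is then at most $-1/(80N)$.

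The learner's expected total is thus at most $N+1-T/(320N)$, while the even mixture of the two loops earns zero. For some initial phase, the regret is at least $T/(320N)-N-1$. Since $N\le2T^{1/(m+1)}$ and $m\ge2$, this exceeds $T^{m/(m+1)}/1000$ for all $T$ above a universal constant.\qed

\end{document}
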